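# Noise and Decidability in Recursive Relational Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for recursive relational Bayesian networks is undecidable over the natural numbers with successor. We ask whether this remains so when the recursion is noisy. We consider well-founded networks, with computable rational-valued combination functions, in which recursion never decides whether an atom is certain or impossible. Their first-order queries have rational, computable probabilities over successor and over Herbrand universes of finite vocabulary, even when atoms have infinitely many parents. We characterize the domains for which this holds. Over successor we also determine how much noise is needed. For computable non-increasing rates of false positives and false negatives, well-founded networks built from maximum and noisy-or recognize exactly the hyperarithmetical sets if the product of the two rates decays at least polynomially, and exactly the decidable sets otherwise. Well-foundedness itself is shown to be $\Pi^1_1$-complete.

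## 1 INTRODUCTION

A relational Bayesian network (Jaeger 1997) specifies a random structure one relation at a time. Each relation carries a formula that gives the probability of a ground atom in terms of atoms generated before it. In a *recursive* network these may include atoms of the same relation. Recursion is needed for temporal models, and it relies on built-in structure of the domain, such as a successor function $s$.

Jaeger (1998) took these networks to countably infinite domains and obtained two contrasting results. Without recursion, and on a domain without structure, combination functions can be eliminated and query probabilities computed. With recursion over $(\omega,s)$, inference is at least as hard as the first-order theory of arithmetic. He suggested that other formalisms over Herbrand universes might be undecidable for the same reason, and he left open whether well-foundedness of the recursion can be decided.

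The networks in his undecidability proof are deterministic: every conditional probability is 0 or 1. This raises a question that does not seem to have been considered. Is inference still undecidable when the recursion is really random, say, when every atom is flipped with probability $10^{-6}$?

There is reason to expect that it is. Noisy components can compute reliably (von Neumann 1956, Toom 1980), and on an infinite domain a network can keep infinitely many copies of every bit. Moreover, noise does not simplify the dependency graph. An atom can have infinitely many parents, and the recursion can have transfinite depth.

We show that inference nevertheless becomes decidable. The relevant condition, which we call *softness*, is that recursion may change the probability of an atom, but not whether the atom is certain or impossible. All non-recursive networks are soft. For well-founded soft networks over $(\omega,s)$, with combination functions satisfying a computability condition, the probability of every first-order query is rational and can be computed exactly (section 3).

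We then locate the limits of this result in two directions. In section 4 we characterize the domains over which it holds. Herbrand universes are among them, and $(\omega,<)$ is not. In section 5 we let the noise decay along $(\omega,s)$ and find a sharp threshold. With error rates of order $1/\log n$, well-founded networks built from maximum and noisy-or recognize exactly the decidable sets. With error rates of order $n^{-0.001}$, with errors in one direction only, or with no errors at all, they recognize exactly the hyperarithmetical sets. One of the constructions used there also answers the question about well-foundedness.

## 2 RECURSIVE NETWORKS: SEMANTICS

### 2.1 NETWORKS

We recall the definitions of (Jaeger 1997, 1998), allowing arbitrary first-order constraints.

A *domain* is a structure $\mathscr D$ in a finite vocabulary whose universe is, or is effectively identified with, $\omega=\{0,1,\dots\}$. Let $S=\{r_1,\dots,r_k\}$ be a set of further relation symbols of positive arity. An *atom* is an expression $r_i(\boldsymbol d)$ with $\boldsymbol d$ a tuple from $\omega$. An *$S$-structure* $\mathscr M$ is an assignment of truth values to all atoms. A *query* is a first-order sentence over $S$ and the vocabulary of $\mathscr D$, with elements of $\omega$ as parameters.

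**Definition 2.1** A *combination function* maps countable multisets over $[0,1]$ into $[0,1]$. It is *admissible* if

(i) $(x_i)_{i\in I}\mapsto \mathit{comb}\{\!|x_i\mid i\in I|\!\}$ is a Borel function for every countable $I$, and

(ii) on multisets with finitely many distinct elements, all rational, its value is a rational number computable from these elements and their finite or infinite multiplicities.

All combination functions in this paper are admissible, and are given together with an algorithm for (ii). The main examples are $\mathit{max}$, read as the supremum, and noisy-or, $\textit{n-o}\{\!|x_i\mid i\in I|\!\}=1-\prod_i(1-x_i)$. Both are 0 on the empty multiset.

**Definition 2.2** *Probability formulas* are built from rational constants in $[0,1]$ and indicators $r_i(\boldsymbol v)$ by forming $F_1F_2+(1-F_1)F_3$ and
$$\mathit{comb}\{\!|F_1,\dots,F_l\mid \boldsymbol w;\,c(\boldsymbol v,\boldsymbol w)|\!\},\tag{1}$$
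where the *constraint* $c$ is a first-order formula over $\mathscr D$.

The value $F(\boldsymbol d)[\mathscr M]$ is defined by induction. In case (1), $\mathit{comb}$ is applied to the multiset that has one entry $F_j(\boldsymbol d,\boldsymbol e)[\mathscr M]$ for each $j$ and each $\boldsymbol e$ with $\mathscr D\models c(\boldsymbol d,\boldsymbol e)$. We say that $F(\boldsymbol d)$ *reads* the atoms reached in this evaluation. Every first-order formula has an equivalent $\{0,1\}$-valued probability formula, with $\mathit{max}$ in the role of $\exists$. We use this without further mention.

**Definition 2.3** A *network* $N$ assigns to each $r_i$ a probability formula $F_i(\boldsymbol v)$ over $r_1,\dots,r_i$. Write $\boldsymbol e\prec_i\boldsymbol d$ if $F_i(\boldsymbol d)$ reads $r_i(\boldsymbol e)$. The network is *well-founded* if every $\prec_i$ is.

### 2.2 DISTRIBUTIONS

It will be useful to have the semantics in slightly greater generality. A *system* $H$ consists of a well-founded relation $\lhd$ on the atoms and, for each atom $\alpha$, a Borel function $H_\alpha$ from $S$-structures to $[0,1]$ that depends only on the atoms $\beta\lhd\alpha$. Let $U=(U_\alpha)$ be independent random variables, uniform on $[0,1)$. By well-founded recursion there is exactly one $\mathscr M$ with
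$$\mathscr M\models\alpha\iff U_\alpha<H_\alpha(\mathscr M)\qquad\text{for all }\alpha,\tag{2}$$
and it is a Borel function of $U$. We call it the *solution* of $H$.

A well-founded network is a system with $H_{r_i(\boldsymbol d)}=F_i(\boldsymbol d)$, where
$$r_j(\boldsymbol e)\lhd r_i(\boldsymbol d)\iff j<i,\ \text{ or }\ j=i\text{ and }\boldsymbol e\prec_i\boldsymbol d.\tag{3}$$
The distribution of its solution is denoted $P^N$. For non-recursive networks this is the distribution constructed in (Jaeger 1998). In general, fix a well-ordering of the atoms extending $\lhd$. By transfinite induction, $P^N$ is the only distribution in which each $\alpha$ has conditional probability $H_\alpha$ given all earlier atoms.

**Definition 2.4** A network is *soft* if, whenever $F_i(\boldsymbol d)[\mathscr M]\in\{0,1\}$, this value stays the same under every change of the interpretation of $r_i$ in $\mathscr M$.

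This condition holds at every non-recursive node, and at every node whose formula never takes the value 0 or 1. In particular, any network becomes soft when its recursive formulas $F$ are replaced by $\varepsilon+(1-2\varepsilon)F$, for a rational $0<\varepsilon<1/2$.

## 3 SOFT NETWORKS: INFERENCE

An example shows what is to be proved. Let $r(t,v)$ mean that machine $v$ is running at time $t$. Let this have probability 0.9 if, at time $t-1$, machine $v$ was running and some two neighboring machines $w,s(w)$ were running. Let it have probability 0.1 otherwise, and at time 0. For $t>0$ the atom $r(t,v)$ has infinitely many parents.

Now an atom with $U_\alpha<0.1$ is true, whatever has happened before. So at every time there are infinitely many independent chances for two neighbors to be running, and the second condition holds almost surely. When it is deleted, every atom has finitely many ancestors, and we find, for instance, $P^N(r(1,0))=0.1\cdot0.9+0.9\cdot0.1=0.18$.

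In general a quantified condition does not become constant. It reduces to a condition on finitely many atoms, which have to be found. For this we need two properties of the domain. Write $\exists^\omega$ for "there exist infinitely many". *Definable* will mean definable in $\mathscr D$, with parameters, in first-order logic extended by $\exists^\omega$.

**Definition 3.1** $\mathscr D$ is *effective* if truth in $\mathscr D$ is decidable for sentences of this logic, with parameters. $\mathscr D$ is *uniformly finite* if for every first-order formula $\theta(\boldsymbol v,w)$ there is a bound on the sizes of those sets $\{e\mid\mathscr D\models\theta(\boldsymbol d,e)\}$ that are finite.

In a uniformly finite domain $\exists^\omega$ can be eliminated, so such bounds exist for formulas containing $\exists^\omega$ as well. By projecting to coordinates, both $\exists^\omega$ and the bounds extend to tuples $\boldsymbol w$.

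### 3.1 GENERIC STRUCTURES

A *pattern* is a finite consistent set of literals, i.e., of atoms and negated atoms. It is *true* in $\mathscr M$ if all its members are. Patterns of size at most $m$ can be coded by tuples of a fixed length, which list the arguments of the literals and use fixed numbers for relation symbols, signs and padding. Every pattern has finitely many codes, and membership and inclusion are first-order in the codes. We may therefore speak of definable families of patterns of bounded size, and quantify over such patterns, also with $\exists^\omega$.

**Definition 3.2** A family of patterns is *dispersed* if its members have bounded size and every finite set of literals is disjoint from some member. An $S$-structure is *generic* if every dispersed definable family has a member that is true in it.

Changing finitely many atoms preserves genericity. Indeed, the members of a dispersed definable family that do not mention these atoms again form a dispersed definable family.

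**Lemma 3.3** Let $\varepsilon>0$. If all $H_\alpha$ take values in $[\varepsilon,1-\varepsilon]$, then the solution of $H$ is almost surely generic.

**Proof:** A dispersed family, with patterns of size at most $m$, contains a sequence $p_1,p_2,\dots$ of patterns on pairwise disjoint sets of atoms. Consider the event that $U_\alpha<\varepsilon$ for all $\alpha\in p_j$, and $U_\alpha\ge1-\varepsilon$ for all $\neg\alpha\in p_j$. By (2) it makes $p_j$ true. These events are independent and have probability at least $\varepsilon^m$, so almost surely one of them occurs. There are only countably many definable families. □

### 3.2 ELIMINATING COMBINATION FUNCTIONS

**Definition 3.4** A function $f(\boldsymbol d)[\mathscr M]$ with finitely many values, all rational numbers in $[0,1]$, is *local* if there is a definable map $\boldsymbol d\mapsto A(\boldsymbol d)$ to sets of atoms of bounded size, such that $f(\boldsymbol d)[\mathscr M]$ is a definable function of $\boldsymbol d$ and of the pattern that $\mathscr M$ induces on $A(\boldsymbol d)$.

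To *compute* a local function means to produce the size bound, a finite set containing its values, and the defining formulas. To apply a combination function to a local function we must count how often each value occurs. The tool for this is combinatorial.

Let $\mathcal K$ be a family of sets of size at most $m$. Call $C$ a *core* of $\mathcal K$ if for every finite set $Z$ there is a $K\in\mathcal K$ with $C\subseteq K$ and $(K\setminus C)\cap Z=\emptyset$. Every member of $\mathcal K$ is a core, and hence contains a minimal core.

**Lemma 3.5** (a) $\mathcal K$ has finitely many minimal cores.

(b) A set $C\notin\mathcal K$ is a core iff the family of cores properly containing $C$ has infinitely many minimal members.

**Proof:** An infinite family of sets of bounded size contains an infinite sunflower, i.e., distinct sets $C_1,C_2,\dots$ whose pairwise intersections all equal one set $C_0$, the kernel (Erdős & Rado 1960). If all $C_j$ with $j\ge1$ are cores, then so is $C_0$. For, given $Z$, we can choose $j$ with $C_j\setminus C_0$ disjoint from $Z$, and then $K\supseteq C_j$ in $\mathcal K$ with $K\setminus C_j$ disjoint from $Z$. Since $C_0$ is properly contained in some $C_j$, this proves (a).

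For (b), let $\mathcal L$ be the family of minimal members in question. If $\mathcal L$ is infinite, the kernel of an infinite sunflower in $\mathcal L$ is a core containing $C$, and by minimality it equals $C$. If $\mathcal L$ is finite, put $Z=\bigcup\mathcal L$. Every $K\in\mathcal K$ with $C\subseteq K$ contains $C$ properly, and so contains a member of $\mathcal L$. Hence $K\setminus C$ meets $Z$, and $C$ is not a core. □

The next lemma holds over every domain.

**Lemma 3.6** Let $f(\boldsymbol v,\boldsymbol w)$ be a $\{0,1\}$-valued local function. One can compute formulas that define, for every $\boldsymbol d$, a finite set $\mathcal C(\boldsymbol d)$ of patterns and a finite set $E(\boldsymbol d)$ of tuples with the following property. For generic $\mathscr M$, the set
$$W=\{\boldsymbol e\mid f(\boldsymbol d,\boldsymbol e)[\mathscr M]=1\}$$
is infinite if some member of $\mathcal C(\boldsymbol d)$ is true in $\mathscr M$, and is contained in $E(\boldsymbol d)$ otherwise.

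**Proof:** Regard each tuple $\boldsymbol e$ as a single object, a *tag*, distinct from all literals. Let $\mathcal K$ consist of the sets $p\cup\{\boldsymbol e\}$, where $p$ is a complete pattern on $A(\boldsymbol d,\boldsymbol e)$ that gives $f(\boldsymbol d,\boldsymbol e)$ the value 1. Such sets can be coded like patterns, and $\mathcal K$ is definable uniformly in $\boldsymbol d$. Lemma 3.5(b) defines the cores of a given size in terms of larger cores. By downward induction on size, the cores and the minimal cores are therefore definable uniformly in $\boldsymbol d$.

Let $\mathcal C(\boldsymbol d)$ consist of the minimal cores without a tag, and let $E(\boldsymbol d)$ consist of the tags of the other minimal cores. Both sets are finite by lemma 3.5(a).

Suppose that $C\in\mathcal C(\boldsymbol d)$ is true in $\mathscr M$, and let $Y$ be a finite set of tags. Since $C$ is a core without a tag, the definable family
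$$\{p\setminus C\mid p\cup\{\boldsymbol e\}\in\mathcal K,\ C\subseteq p,\ \boldsymbol e\notin Y\}$$
is dispersed. One of its members is true in $\mathscr M$, and the corresponding $\boldsymbol e$ lies in $W\setminus Y$. Hence $W$ is infinite.

Suppose that no member of $\mathcal C(\boldsymbol d)$ is true, and let $\boldsymbol e\in W$. Then $p\cup\{\boldsymbol e\}\in\mathcal K$ for a true pattern $p$. A minimal core contained in this set cannot belong to $\mathcal C(\boldsymbol d)$, so it contains the tag. Hence $\boldsymbol e\in E(\boldsymbol d)$. □

**Theorem 3.7** Let $\mathscr D$ be effective and uniformly finite. Let $F$ be a probability formula in which given local functions have been substituted for the indicators. One can compute a local function that agrees with $F$ on all generic structures.

**Proof:** We use induction on $F$. Constants are local, and so are convex combinations of local functions. In case (1) we may assume that $F_1,\dots,F_l$ are local. For each $j$ and each possible value $q$ of $F_j$, apply lemma 3.6 to the local condition "$c(\boldsymbol v,\boldsymbol w)$ and $F_j(\boldsymbol v,\boldsymbol w)=q$".

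In a generic structure, the number of solutions $\boldsymbol w$ of this condition is determined by the atoms mentioned in $\mathcal C(\boldsymbol d)$ and the atoms in the sets $A(\boldsymbol d,\boldsymbol e)$ with $\boldsymbol e\in E(\boldsymbol d)$. By uniform finiteness there is an $n$ with $|\mathcal C(\boldsymbol d)|,|E(\boldsymbol d)|\le n$ for all $\boldsymbol d$. Since $\mathscr D$ is effective, we can find it by trying $n=0,1,\dots$. The number of solutions then lies in $\{0,\dots,n,\infty\}$, and is a definable function of $\boldsymbol d$ and the truth values of boundedly many atoms.

These numbers determine the multiset in (1), for which there are thus finitely many possibilities. By admissibility we can evaluate $\mathit{comb}$ on each of them. □

### 3.3 COMPUTING QUERY PROBABILITIES

A *table* is an explicitly listed rational-valued function of the truth values of finitely many atoms. Over an effective domain a finite definable set can be listed. A local function therefore yields a table for each $\boldsymbol d$.

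**Lemma 3.8** Let $H$ be a system whose solution is almost surely generic. Suppose that for each $\alpha$ we can compute a table that agrees with $H_\alpha$ on all generic structures. Then the probability of every Boolean combination of atoms is rational and can be computed.

**Proof:** Delete from each table the arguments on which it does not depend. If $\beta$ remains in the table for $\alpha$, there are two assignments that differ only at $\beta$ and give different values. Generic structures exist and are closed under finite changes, so these assignments extend to two generic structures that differ only at $\beta$. Hence $H_\alpha$ depends on $\beta$, and $\beta\lhd\alpha$.

Starting from the atoms of the query, repeatedly add the arguments of the tables of all atoms found so far. This search branches finitely and descends in $\lhd$. By König's lemma it ends with a finite set of atoms. On this set the solution almost surely satisfies (2) with the tables in place of the $H_\alpha$. Its distribution there is that of a finite Bayesian network with known rational parameters. □

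We can now prove the main result of this section. Lemma 3.3 does not apply directly, because a soft network may have deterministic atoms, and its other probabilities need not be bounded away from 0 and 1.

**Theorem 3.9** Let $\mathscr D$ be effective and uniformly finite. For every well-founded soft network $N$ and every query $\phi$, the probability $P^N(\phi)$ is rational and can be computed from $N$ and $\phi$.

**Proof:** We first remove the deterministic atoms. For an $S$-structure $\mathscr G$, define $\pi\mathscr G$ one relation at a time. Evaluate $F_i(\boldsymbol d)$ with $r_1,\dots,r_{i-1}$ as in $\pi\mathscr G$ and with $r_i$ empty. If the result is 0 or 1, call $r_i(\boldsymbol d)$ *fixed*, and give it this truth value in $\pi\mathscr G$. Otherwise copy its truth value from $\mathscr G$. By softness, $F_i(\boldsymbol d)[\pi\mathscr G]$ equals the assigned truth value for a fixed atom, and lies strictly between 0 and 1 for any other atom. Put
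$$H_{r_i(\boldsymbol d)}(\mathscr G)=\begin{cases}1/2& r_i(\boldsymbol d)\text{ is fixed}\\ F_i(\boldsymbol d)[\pi\mathscr G]&\text{otherwise.}\end{cases}$$
This is a system for the relation (3), with all values in $(0,1)$. If $\mathscr G$ is its solution for $U$, then $\pi\mathscr G$ is the solution of $N$ for $U$: equation (2) holds trivially at fixed atoms, and is inherited from $\mathscr G$ at the others.

Next we apply theorem 3.7, by induction on $i$. Suppose that for generic $\mathscr G$ the indicators of $r_1,\dots,r_{i-1}$ in $\pi\mathscr G$ are given by local functions of $\mathscr G$. Substituting these into $F_i$, with 0 for $r_i$, we obtain a local function that tells whether $r_i(\boldsymbol d)$ is fixed, and hence one for the indicator of $r_i$ in $\pi\mathscr G$. Substituting again, we obtain a local function for $H_{r_i(\boldsymbol d)}$. At the end we obtain in the same way a table for the truth value of $\phi$ in $\pi\mathscr G$. All of these are correct for every generic $\mathscr G$.

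In particular, the $H_\alpha$ together take only finitely many values on generic structures. So these values lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Let
$$H'_\alpha=\min(1-\varepsilon,\max(\varepsilon,H_\alpha)).$$
By lemma 3.3, the solution of $H'$ is almost surely generic. When it is generic, $H$ and $H'$ agree on it, so it is also the unique solution of $H$. Thus the solution of $H$ is almost surely generic. Now apply lemma 3.8 to $H$ and the table for $\phi$. □

Uniform finiteness was needed to obtain bounds that do not depend on $\boldsymbol d$. For networks that resemble a base of rules with combining functions we can do without it.

**Corollary 3.10** Let $\mathscr D$ be effective. Let $N$ be well-founded, without nested combination functions, and with all $F_i$ taking values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Then the probability of every Boolean combination of atoms is rational and can be computed.

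**Proof:** The formulas inside each combination function are local. For given $\boldsymbol d$ we can list the finite sets of lemma 3.6. As in the proof of theorem 3.7, they yield a table that agrees with $F_i(\boldsymbol d)$ on generic structures. Apply lemmas 3.3 and 3.8. □

This covers, for example, constraints in Presburger arithmetic, where $\exists^\omega$ can be expressed using the order.

## 4 SOFT NETWORKS: THE DOMAINS

The assumptions on the domain in theorem 3.9 cannot be weakened. Let $N_0$ be the network with a single ternary relation $g$ and the formula $1/2$.

**Theorem 4.1** For every domain $\mathscr D$ the following are equivalent.

(i) $\mathscr D$ is effective and uniformly finite.

(ii) Query probabilities for well-founded soft networks are rational and can be computed.

(iii) Query probabilities for $N_0$ can be computed to within $1/3$.

If $\mathscr D$ is not uniformly finite, the first-order theory of arithmetic reduces to the task in (iii).

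**Proof:** Theorem 3.9 gives (i)⇒(ii), and (ii)⇒(iii) is trivial. For the rest, observe that $g$ almost surely has the following two properties, each a countable conjunction of events of probability 1.

(A) For every finite $V$ and every $R\subseteq V^2$ there is a $z$ with $R=\{(x,y)\in V^2\mid g(x,y,z)\}$.

(B) For every infinite definable $X$ and every $z$ there is an $x\in X$ with $\neg g(x,x,z)$.

Consequently, for a definable condition $\theta$, the formula $\exists^\omega x\,\theta$ is equivalent to $\forall z\exists x(\theta\wedge\neg g(x,x,z))$. Every sentence about $\mathscr D$ with $\exists^\omega$ thus translates into a query that has probability 1 if the sentence is true and 0 if it is false. So (iii) implies that $\mathscr D$ is effective.

Now let $\theta(\boldsymbol v,x)$ define arbitrarily large finite sets. Call $(\boldsymbol d,z)$ a *code* if $\theta(\boldsymbol d,x)$ has finitely many solutions, and let it denote the set $\{x\mid\theta(\boldsymbol d,x)\wedge g(x,x,z)\}$. We have just seen that being a code is first-order. By (A), coded sets of every finite size exist, and we can quantify over the binary relations on the union of three coded sets $X,Y,Z$.

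We can therefore express $|X|=|Y|$. We express $|X|+|Y|=|Z|$ by the existence of injections of $X$ and $Y$ whose images partition $Z$. We express $|X|\cdot|Y|=|Z|$ by the existence of maps from $Z$ to $X$ and to $Y$ that together form a bijection onto $X\times Y$. Every sentence of arithmetic thus translates into a query of probability 1 or 0, according to its truth value. This proves the last claim, and completes (iii)⇒(i). □

The domain $(\omega,<)$ is not uniformly finite, so inference over it is undecidable even without recursion. Herbrand universes behave differently.

**Corollary 4.2** Let $\mathscr D$ be an infinite algebra of ground terms over a finite vocabulary, for example $(\omega,s)$. Then $\mathscr D$ is effective and uniformly finite, so theorem 3.9 applies.

**Proof:** We use two known facts (Maher 1988, Comon & Lescanne 1989). The first-order theory of $\mathscr D$ is decidable. Every first-order formula $\theta(\boldsymbol v,w)$ can be effectively transformed into an equivalent finite disjunction of formulas
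$$\exists\boldsymbol z\,(\boldsymbol v=\boldsymbol t(\boldsymbol z)\wedge w=t_0(\boldsymbol z)\wedge\delta(\boldsymbol z)),$$
where $\boldsymbol t,t_0$ are terms and $\delta$ is a conjunction of inequations between terms.

Fix $\boldsymbol v=\boldsymbol d$ and a disjunct that has a solution. The values of the variables occurring in $\boldsymbol t$ are determined by $\boldsymbol d$. If these include all variables of $t_0$, there is just one solution $w$. Otherwise take a solution $\boldsymbol z$ and vary one variable that occurs in $t_0$ but not in $\boldsymbol t$. An equation in one unknown holds for all ground terms or for at most one. So $\delta$, being satisfied once, excludes only finitely many values, and there are infinitely many solutions $w$.

Hence, if there are $n$ disjuncts, $\exists^\omega w\,\theta$ is equivalent to $\exists^{>n}w\,\theta$. Both claims follow. □

## 5 SUCCESSOR: THE NOISE THRESHOLD

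Softness cannot simply be dropped. In the temporal example (9) of (Jaeger 1998), $r(t,v)$ becomes true with probability $1/2$ at each step and then stays true. This network is not soft. Almost surely $t\le t'$ is equivalent to $\forall v(r(t,v)\to r(t',v))$. By theorem 4.1 for $(\omega,<)$, adding the relation $g$ to it makes inference undecidable.

We now determine how much noise is needed to exclude such behavior. In this section $\mathscr D=(\omega,s)$, and the combination functions are $\mathit{max}$ and noisy-or. The *height* of an atom is its largest argument.

**Definition 5.1** A *schedule* is a pair of computable non-increasing sequences $(a_n),(b_n)$ of rationals in $[0,1/2)$. Under a schedule, a well-founded network defines the distribution of the solution of the system
$$H_{r_i(\boldsymbol d)}=a_n+(1-a_n-b_n)F_i(\boldsymbol d),\qquad n\text{ the height of }r_i(\boldsymbol d).$$
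A set $X\subseteq\omega$ is *recognized* under the schedule if, for some well-founded network and some unary $r$ in it, $X$ is the set of those $n$ for which $r(n)$ has probability greater than $1/2$.

Thus $a_n$ is the rate of false positives and $b_n$ the rate of false negatives. The schedule $a_n=b_n=0$ gives the ordinary semantics. Recall that a set is *hyperarithmetical* iff both it and its complement are $\Pi^1_1$.

**Theorem 5.2** Fix a schedule.

(a) If $a_nb_n=O(n^{-c})$ for some $c>0$, the recognized sets are exactly the hyperarithmetical sets.

(b) Otherwise, all query probabilities of well-founded networks are rational and can be computed, and the recognized sets are exactly the decidable sets.

In both cases the recognizing network can be chosen so that the probabilities of the atoms $r(n)$ are bounded away from $1/2$.

The proof occupies the rest of this section.

### 5.1 NO NOISE

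We simulate register machines by recursion. Jaeger's constraints are Boolean combinations of equations involving $s$, and cannot test for 0. To stay within this syntax, we give tuples a first coordinate $o$ that never changes, and let a coordinate $x$ stand for the integer $\hat x=x-o$. States are numbered from 1. A machine step is then described by a quantifier-free constraint. A step that would need a coordinate below 0 is impossible, and the machine is *stuck*.

We use machines that halt on all inputs from $\omega$, never decrement an empty register, and begin by moving their inputs to other registers one unit at a time. On a negative input such a machine counts down until it is stuck. So every run from an initial configuration is finite, and no negative input is accepted.

If $R\subseteq\omega^2$ has no infinite path $x_0Rx_1Rx_2\cdots$, define its set $W_R$ of winning positions by
$$x\in W_R\iff\exists y\,(xRy\wedge y\notin W_R).\tag{4}$$
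Call a network *deterministic* if all its formulas are $\{0,1\}$-valued.

**Lemma 5.3** From a machine deciding $R$ one can compute a deterministic network with one relation $r$ and quantifier-free constraints that is well-founded iff $R$ has no infinite path. In that case its solution satisfies $r(0,0,x,0,\dots,0)$ iff $x\in W_R$.

**Proof:** The arguments of $r$ are tuples $(o,q,y,t,\boldsymbol c)$, with $q$ a state, $y$ a position, $t$ a clock and $\boldsymbol c$ the registers. There are three kinds of moves.

1. If $\hat q=0$, choose $y'$ and $t'$ arbitrarily, and move to $(o,q',y',t',\boldsymbol c')$, where $(q',\boldsymbol c')$ is the initial configuration on input $(\hat y,\hat y')$.
2. If $\hat q$ is a non-halting state, perform one step and decrement $t$, provided both are possible.
3. If $\hat q$ is the accepting state, move to $(o,o,y,o,\dots,o)$.

The formula for $r(\boldsymbol v)$ is the disjunction of
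$$\mathit{max}\{\!|r(\boldsymbol w)\mid\boldsymbol w;\,\boldsymbol v\to_{1,2}\boldsymbol w|\!\}\quad\text{and}\quad\mathit{max}\{\!|1-r(\boldsymbol w)\mid\boldsymbol w;\,\boldsymbol v\to_3\boldsymbol w|\!\},$$
where the subscripts give the kinds of moves allowed.

Because of the clock, an infinite sequence of moves passes through infinitely many tuples with $\hat q=0$. Between two consecutive ones the machine accepts $(\hat y,\hat y')$, so we obtain an infinite path in $R$. Conversely, an infinite path gives an infinite sequence of moves, with $o=0$ and sufficiently large clocks. Finally, the set of $x$ with $r(0,0,x,0,\dots,0)$ satisfies (4). □

This answers the question left open in section 5 of (Jaeger 1998).

**Theorem 5.4** Well-foundedness of networks over $(\omega,s)$ is $\Pi^1_1$-complete. Hardness holds already for soft networks with one relation and quantifier-free constraints.

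**Proof:** The relations $\prec_i$ are decidable uniformly in $N$, so the problem is $\Pi^1_1$. Well-foundedness of primitive recursive trees on $\omega$ is $\Pi^1_1$-complete (Rogers 1967). Apply lemma 5.3 to the relation between a node of such a tree and its children. Replacing the formula $F$ by $1/4+F/2$ makes the network soft and leaves $\prec$ unchanged. □

**Lemma 5.5** Every hyperarithmetical set $X$ is the interpretation of a unary relation in the solution of a well-founded deterministic network.

**Proof:** By Kleene's normal form (Rogers 1967), there are uniformly decidable nonempty trees $T_n,T'_n$ such that $T_n$ has an infinite branch iff $n\in X$, and $T'_n$ has one iff $n\notin X$. Consider the game in which two players alternately extend a path by one node, the first player in $T_n$ and the second in $T'_n$. A player who cannot move loses. Every play is finite, and the player whose tree has an infinite branch wins.

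Code the positions of all these games by numbers, and let $R$ be the move relation. It is decidable and has no infinite path. For a computable function $f$ giving the starting positions, $n\in X$ iff $f(n)\in W_R$. Lemma 5.3 provides $W_R$. The proof of theorem 5.1 in (Jaeger 1998) provides a well-founded deterministic network for the graphs of addition and multiplication. From these relations $X$ is first-order definable. □

### 5.2 RAPIDLY DECAYING NOISE

**Proof of theorem 5.2(a):** Choose $m\geq1$ with $\sum_n(a_nb_n)^m<\infty$. We show that the noise can be removed almost surely from any well-founded deterministic network $N$.

Note first that $\exists^\omega$ is available in probability formulas. If $G$ is $\{0,1\}$-valued, then $K=\textit{n-o}\{\!|G/2\mid z;\,z=z|\!\}$ equals 1 iff $G=1$ for infinitely many $z$. The indicator of this event is $1-\textit{n-o}\{\!|1-K\mid z';\,z'=z'|\!\}$, where $z'$ is a new variable.

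Introduce a unary relation $u$ with formula 1, so that $u(z)$ is false with probability $b_z$. Replace each relation $r$ of $N$ by a relation $r'$ with one more argument. The *row* $r'(\boldsymbol d,0),r'(\boldsymbol d,1),\dots$ is to hold noisy copies of $r(\boldsymbol d)$. We define a $\{0,1\}$-valued decoding formula $D_r(\boldsymbol v)$, and check that it almost surely returns $x$ on a row of noisy copies of a given bit $x$.

*Case 1: $\sum_nb_n^m<\infty$.* Let $D_r(\boldsymbol v)$ say that there are only finitely many $z$ such that $r'(\boldsymbol v,z+j)$ is false for all $j<m$. If $x=1$, this happens at $z$ with probability at most $b_z^m$, which is summable. If $x=0$, it happens with probability at least $2^{-m}$, independently for $z=0,m,2m,\dots$.

*Case 2: $\sum_nb_n^m=\infty$.* Let $D_r(\boldsymbol v)$ say that there are infinitely many $z$ such that $r'(\boldsymbol v,z+j)$ is true and $u(z+j)$ is false for all $j<m$. If $x=0$, this happens at $z$ with probability at most $(a_zb_z)^m$, which is summable. If $x=1$, it happens with probability at least $2^{-m}b_{z+m}^m$, independently for $z=0,m,2m,\dots$. By monotonicity these bounds have an infinite sum.

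In both cases the Borel-Cantelli lemmas show that decoding is almost surely correct. There are countably many triples $(r,\boldsymbol d,x)$. So for almost all $U$ decoding is correct for all of them at once, the row being the one that $U$ would produce from $x$.

As the formula for $r'(\boldsymbol v,z)$, take the formula for $r(\boldsymbol v)$ with every indicator replaced by the corresponding decoding formula. The new network is well-founded, since a row reads another row only if the corresponding atoms of $N$ are so related. By induction along $\lhd$, almost surely every row decodes to the truth value in the solution of $N$.

Apply this to the network of lemma 5.5, in which a unary $r$ defines $X$, and add an output relation with formula $D_r(v)$. Its probability at $n$ is $1-b_n$ for $n\in X$ and $a_n$ for $n\notin X$. So every hyperarithmetical set is recognized, with probabilities bounded away from $1/2$.

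For the converse, code $U$ by a sequence of fair bits. Since only suprema and countable products are involved, (2) is an arithmetical condition on $(\mathscr M,U)$. It has a unique solution, so the set $A_n$ of those $U$ whose solution satisfies $r(n)$ is both $\Sigma^1_1$ and $\Pi^1_1$, uniformly in $n$. If sets $A_n$ are uniformly $\Pi^1_1$, then "$A_n$ has measure greater than $q$" is a $\Pi^1_1$ relation of $n$ and the rational $q$ (Sacks 1969). Hence a recognized set is $\Pi^1_1$. Its complement consists of those $n$ for which the complement of $A_n$ has measure greater than every rational $q<1/2$, and so is $\Pi^1_1$ too. □

### 5.3 SLOWLY DECAYING NOISE

**Lemma 5.6** In case (b) of theorem 5.2, the solution is almost surely generic.

**Proof:** For every $m\ge1$ we have $\sum_n(a_nb_n)^m=\infty$, since otherwise $n(a_nb_n)^m$ would be bounded, by monotonicity.

Let $\mathcal F$ be a dispersed definable family of patterns of size at most $m$, with codes of length $l$. We may assume that $\emptyset\notin\mathcal F$. By corollary 4.2 and quantifier elimination for $(\omega,s,0)$, the set of codes of members of $\mathcal F$ is defined by a Boolean combination of equations $x=c$ and $x=y+c$, with $0\le c<B$ for some $B$. Take $B$ also larger than the fixed numbers used in the coding.

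There is a $p\in\mathcal F$ all of whose atoms have height at least $(l+2)B$. One of the intervals $[jB,(j+1)B)$, $1\le j\le l+1$, contains no entry of a given code of $p$. Adding the same $t\ge0$ to all entries above this interval changes the truth value of none of the equations. It therefore gives a pattern $p_t\in\mathcal F$ in which every height has increased by $t$.

Let $h$ be the largest height in $p$. The heights in $p_{jh}$ lie in $(jh,(j+1)h]$, so the patterns $p_0,p_h,p_{2h},\dots$ have no atoms in common. An atom $\alpha$ of height $n$ is true if $U_\alpha<a_n$, and false if $U_\alpha\ge1-b_n$. The events that $U$ forces $p_{jh}$ in this way are independent, and have probability at least $(a_{(j+1)h}b_{(j+1)h})^m$. By monotonicity these bounds have an infinite sum. So almost surely some $p_{jh}$ is true. Again there are only countably many families. □

**Proof of theorem 5.2(b):** Theorem 3.7 gives tables, correct on generic structures, for every $F_i(\boldsymbol d)$, hence for every $H_\alpha$, and for the query. By lemmas 5.6 and 3.8, query probabilities are rational and can be computed. In particular, recognized sets are decidable.

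It remains to recognize an arbitrary decidable set $X$. We carry out the computation in the arguments of a relation, where noise cannot affect it, and pass the result back in a fault-tolerant way.

Take a machine for $X$ and consider tuples $\boldsymbol g=(o,q,x,T,t,\boldsymbol c)$, with the conventions of section 5.1. If $\hat q$ is a non-halting state, the *next* tuple is obtained as follows. If $\hat t\ne0$, perform one step and decrement $t$, provided both are possible. If $\hat t=0$, increment $T$, set $t$ to the new $T$, and restart the machine on input $\hat x$. In all other cases there is no next tuple.

Every chain of next tuples is finite. An infinite chain would contain infinitely many restarts, and eventually $\hat T$ would exceed the length of the run on $\hat x$, so that the chain would end with that run. Let $\boldsymbol g_n$ be the tuple with $o=T=t=0$, $x=n$, and the initial configuration on input $n$. Its chain ends in the accepting state iff $n\in X$.

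We use the following theorem of Toom (1980). Let the points $(\tau,i,j)\in\omega^3$ be *faulty* independently, each with probability at most $\eta$. Call $(\tau,i,j)$ *bad* if it is faulty, or if $\tau>0$ and at least two of $(\tau-1,i,j)$, $(\tau-1,i+1,j)$, $(\tau-1,i,j+1)$ are bad. For every $\delta>0$ there is an $\eta>0$ such that every point is bad with probability at most $\delta$.

Fix an odd $L$ and a relation $r(\boldsymbol g,i,j,z)$. The *block* $(\boldsymbol g,i,j)$ consists of the $L$ atoms with $0\le\hat z<L$, and $M(\boldsymbol g,i,j)$ is their majority value. If $\boldsymbol g$ has a next tuple $\boldsymbol g'$, the formula for $r(\boldsymbol g,i,j,z)$ takes the majority of
$$M(\boldsymbol g',i,j),\quad M(\boldsymbol g',i+1,j),\quad M(\boldsymbol g',i,j+1).$$
Otherwise it is 1 if $\boldsymbol g$ is accepting, and 0 if not. We place the relation between $\boldsymbol g$ and $\boldsymbol g'$ in a constraint, so that the network is well-founded. Add an output relation with formula $M(\boldsymbol g_n,0,0)$.

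Call a block faulty if most of its variables $U_\alpha$ are below $a_0$, or most of them are at least $1-b_0$. Blocks are faulty independently. Since $a_0,b_0<1/2$, the probability of a fault tends to 0 as $L$ grows. In a block that is not faulty, the majority equals the value of the formula.

Number the chain of $\boldsymbol g_n$ from its end by $\tau=0,1,\dots$. By induction on $\tau$, a block whose majority differs from the truth value of "$n\in X$" is bad. For large $L$ the output therefore has probability at least $(1-\delta)(1-b_0)$ if $n\in X$, and at most $a_0+\delta$ if $n\notin X$. For small $\delta$ these bounds lie on opposite sides of $1/2$. □

Under a constant positive schedule the noisy network is itself a soft network. Since the decidable sets have no common computable time bound, there is no computable time bound for the task in theorem 3.9 either, even over $(\omega,s)$ and even for approximation within a small fixed error.

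## 6 RELATED WORK AND CONCLUSION

The closest earlier results are those of Jaeger (1998). Theorem 3.9 extends his decision procedure to soft recursion and structured domains. Theorem 5.2(a), for the schedule without noise, replaces his lower bound by an exact description of what recursive networks recognize.

Other formalisms for infinite domains usually impose a finiteness condition. Bayesian logic programs require finitely many ancestors (Kersting & De Raedt 2001), contingent Bayesian networks require finitely many relevant ancestors in each context (Milch et al. 2005), and infinite Markov logic requires finite neighborhoods (Singla & Domingos 2007). Pfeffer and Koller (2000) allow infinite chains of ancestors and give approximate inference. For well-founded soft networks, the finiteness of the relevant ancestry is proved rather than assumed.

Several of the tools used here have a history. Lynch (1980) studied the almost sure first-order properties of independent random relations added to structures such as successor. Winkler (1975) and Chatzidakis and Pillay (1998) showed that elimination of $\exists^\omega$ yields a well-behaved theory of generic expansions. For first-order formulas, theorem 3.7 should be regarded as an effective version of their analysis. What section 3 adds is its use for dependent atoms generated by a recursion of transfinite depth. The coding of finite relations by a random relation in theorem 4.1 follows ideas of Kaufmann and Shelah (1985) and Compton, Henson and Shelah (1987).

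Section 5.1 adapts to networks the known connections of unbounded nondeterminism and alternation with $\Pi^1_1$ and hyperarithmetical sets (Harel & Kozen 1984, Apt & Plotkin 1986). Restarting a machine with a growing time allowance is a standard device in mortality problems (Blondel et al. 2001). That polynomial decay is the point at which extension properties fail is familiar from sparse random graphs (Shelah & Spencer 1988). Noise is also known to reduce the computational power of analog computers and dynamical systems (Maass & Orponen 1998, Braverman, Grigo & Rojas 2012). There it limits the precision of a bounded state space, whereas the networks considered here can still recognize every decidable set.

The undecidability of inference for recursive networks over successor and Herbrand universes thus depends on the ability of the recursion to make atoms certain or impossible. Two restrictions of our results should be kept in mind. Well-foundedness must be guaranteed by the user, since by theorem 5.4 it cannot be tested. Also, combination functions see only multisets, so limiting frequencies, which depend on an enumeration of the domain, are not covered.
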